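# Regularizing Bootstrapped Fitted Q-Evaluation for Finite-Sample Off-Policy Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals obtained by bootstrapping fitted Q-evaluation (FQE) are asymptotically tight, but they can miss the policy value far more often than their nominal level allows. FQE has a ridge parameter, which the asymptotic theory discards. We ask whether this parameter alone can make the bootstrap valid at every sample size, and how large it must be. We answer both questions for tabular FQE with the ridge centered outside the range of the returns. For horizon $H$, the required ridge is $\tilde\Theta(H)$ for the interval of Hao et al. (2021) and $\tilde\Theta(\sqrt H)$ for Efron's percentile interval. When the time step is part of the state, the percentile interval at miss probability $\alpha$ requires $\Theta(\log(1/\alpha))$, with no dependence on the horizon, the sample size or the number of states. The guarantees need no assumption on data coverage or mixing, and the intervals keep the asymptotic width of the unregularized bootstrap.

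## 1. Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from episodes logged under another, possibly unknown, policy. Before a policy is deployed, one usually wants a confidence interval as well. Hao et al. (2021) proposed resampling whole episodes and rerunning FQE on each resample. They proved that the resulting interval has the correct limiting coverage for a fixed, well-covered problem. In their experiments it is much shorter than intervals based on concentration inequalities. It also under-covers with ten episodes, and they advise using more than fifty.

No fixed number of episodes is enough for every problem, because the state-action pairs that matter may occur in only a few episodes. There is, however, one ingredient of FQE that acts exactly where data are scarce: its ridge penalty. Hao et al. set it to zero in their bootstrap analysis, since it has no first-order effect. We ask: *can the ridge make bootstrapped FQE valid for every problem and every sample size, and how much ridge does that take?*

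Our results for tabular FQE are as follows.

- **A ridge suffices.** Center the ridge at $-H$ for lower confidence limits. Up to logarithms, a ridge of order $H$ makes the interval of Hao et al. valid, and a ridge of order $\sqrt H$ makes Efron's percentile interval valid (Theorem 4.1). Valid means that the miss probability is at most $\alpha$, with no error term and no burn-in.
- **Without pooling across steps, the ridge depends only on the level.** If the step is part of the state, a ridge of $C\log(1/\alpha)$ makes the percentile interval valid for all horizons, sample sizes and finite state spaces (Theorem 4.2).
- **All three orders are necessary**, the first two up to logarithms and the third up to a constant (Theorem 5.1). So the two intervals, although asymptotically equivalent, differ by a factor of about $\sqrt H$ in the regularization they need.
- **Validity has no first-order cost.** The regularized limits are asymptotically the usual Gaussian limits of FQE (Proposition 4.4).

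These results are theoretical. The constants are absolute, but we have neither computed nor optimized them, and we do not treat general linear features.

**Related Work.** Bootstrap intervals for OPE were used by Thomas et al. (2015b) and Hanna et al. (2017). Asymptotic guarantees are due to Kostrikov & Nachum (2020), Hao et al. (2021) and Zhang et al. (2022), and for model-based resampling to Su et al. (2026) and Wang et al. (2026). Kostrikov & Nachum come closest to our question. They regularize the empirical model with a fixed proportion of prior mass and obtain asymptotic coverage of the resulting *biased* value. They also add reward noise as a heuristic against under-coverage. Finite-sample intervals (Thomas et al., 2015a; Duan & Wang, 2020; Feng et al., 2021) rest on concentration inequalities and do not recover the Gaussian quantile.

Pseudo-observations are a classical remedy for poor coverage of a mean (Agresti & Coull, 1998; Gaffke, 2005). Romano & Wolf (2000) constructed valid and asymptotically efficient intervals for a bounded mean. In exploration, Kveton et al. (2019) add pseudo-rewards to a bootstrap, and Tiapkin et al. (2022) add pseudo-transitions to a state whose value is out of range. Our ridge is this last device with the sign reversed. Those two works seek optimism for regret bounds, whereas we calibrate a bootstrap quantile at its nominal level.

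Our proofs use the normal approximation of Chen & Shao (2007) and the second-order Poincaré principle of Chatterjee (2009). They also use the total-variance argument of Azar et al. (2013), the stagewise martingale of Yin & Wang (2020), and the stabilizing effect of bagging (Soloff et al., 2024).

## 2. Preliminary

Consider a Markov decision process (MDP) with finite state-action space $\mathcal X=\mathcal S\times\mathcal A$ and horizon $H$. At $x=(s,a)$, a reward $r\in[0,1]$ and a next state $s'$ are drawn from a law that depends only on $x$. The target policy $\pi$ and its initial distribution $\xi_1$ are known. Its value functions are $Q_h^\pi$ and $V_h^\pi$, and its value is $v_\pi$.

The MDP is *layered* if $\mathcal S$ splits into sets $\mathcal S_1,\dots,\mathcal S_{H+1}$ and every episode is in $\mathcal S_h$ at step $h$. Any finite-horizon MDP becomes layered when the step is appended to the state.

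We write $C,c$ for positive absolute constants that may change between lines, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

**Off-policy evaluation.** The dataset $\mathcal D=(\tau_1,\dots,\tau_K)$ consists of $K$ i.i.d. episodes, each with $H$ transitions $e=(x_e,r_e,s_e')$. The behavior policy and its initial distribution are unknown and arbitrary. In particular, the behavior policy may depend on the history of the episode and may never visit some pairs.

**Off-policy inference.** Fix $\alpha\in(0,1/4]$ and let $z=\bar\Phi^{-1}(\alpha)$. A lower limit $L$ is *valid* if
$$\mathbb P(L>v_\pi)\le\alpha .$$
To get an upper limit, compute a lower limit for the rewards $1-r$ and subtract it from $H$. Taking $\alpha=\delta/2$ on each side gives coverage at least $1-\delta$. We therefore discuss lower limits only.

## 3. Bootstrapping FQE with a Pessimistic Ridge

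Given a list of episodes, let $\mathcal T(x)$ be its transitions out of $x$, pooled over all steps and counted with multiplicity. Let $N(x)=|\mathcal T(x)|$. We run tabular FQE, adding the penalty $\lambda\sum_x(f(x)+H)^2$ to the sum of squared residuals. Starting from $\hat Q_{H+1}=0$, this gives
$$
\hat Q_h(x)=\frac{\sum_{e\in\mathcal T(x)}\big(r_e+\hat V_{h+1}(s_e')\big)-\lambda H}{N(x)+\lambda},
\qquad
\hat V_h(s)=\sum_a\pi(a|s)\hat Q_h(s,a).
$$
The estimate is $\hat v_\lambda=\sum_s\xi_1(s)\hat V_1(s)$.

Let $\mathcal D^*$ consist of $K$ episodes drawn from $\mathcal D$ with replacement, and let $\mathbb P^*$ denote probability given $\mathcal D$. Define the bootstrap quantile
$$\mathsf q_\beta=\inf\{t:\mathbb P^*(\hat v_\lambda(\mathcal D^*)\le t)\ge\beta\}.$$
We study the *percentile* and *reflected* limits
$$
L^{\rm per}=\mathsf q_\alpha,\qquad L^{\rm ref}=2\hat v_\lambda(\mathcal D)-\mathsf q_{1-\alpha}.
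$$
The first is Efron's percentile limit (Efron, 1982). The second is the form used by Hao et al. (2021), who also call it a percentile interval. As in their theory, we work with exact bootstrap quantiles.

**Remark 3.1 (The center matters).** A ridge centered at $0$ does not make $L^{\rm per}$ valid for any fixed $\lambda$. Take $H=1$, a single pair, Bernoulli$(0.99/K)$ rewards and $\alpha=0.05$. For large $K$, the data contain at least three successes with probability above $0.07$. A resample then contains none with probability at most $e^{-3}<0.05$, so $L^{\rm per}\ge1/(K+\lambda)>v_\pi$.

## 4. Finite-Sample Coverage of Bootstrapping FQE

This section states the coverage guarantees. Proofs are in Appendix A.

### 4.1 Validity at every sample size

**Theorem 4.1 (General MDPs).** Let $\ell=\log(2KH|\mathcal X|/\alpha)$. There is an absolute constant $C$ such that, for every MDP, every behavior and target policy, and every $K\ge1$:

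1. $L^{\rm per}$ is valid if $\lambda\ge C\sqrt H\,\ell^2$;
2. $L^{\rm ref}$ is valid if $\lambda\ge CH\ell^2$.

Let $\eta$ be the expected sum of $1/(N(x)+\lambda)$ along a target trajectory in the fitted model. In units of $H$, the ridge lowers the estimate by about $\lambda\eta$. We show that, up to logarithms, both the influence of one episode and the nonlinear part of the sampling noise are at most $\sqrt H\eta$, plus a small fraction of $\lambda\eta$. Hence the ridge absorbs the error of the bootstrap however large the unknown $\eta$ is.

For layered MDPs, a different argument removes all dependence on the problem.

**Theorem 4.2 (Layered MDPs).** There is an absolute constant $C$ such that, if $\lambda\ge C\log(1/\alpha)$, then $L^{\rm per}$ is valid for every layered MDP, every horizon, every behavior and target policy, and every $K\ge1$.

A union bound over states is not available here. The proof instead uses a deterministic fact: for every dataset, the matrix of second differences of FQE with respect to episodes has Frobenius norm at most $16\eta$.

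Both theorems extend to comparing policies on shared resamples, which takes the correlation between the two estimates into account.

**Corollary 4.3 (Two policies).** Let the statistic be $\hat v_\lambda$ for $\pi_1$ with rewards $r$, plus $\hat v_\lambda$ for $\pi_2$ with rewards $1-r$, minus $H$. Then Theorems 4.1 and 4.2 hold for the resulting lower limits on $v_{\pi_1}-v_{\pi_2}$.

### 4.2 Asymptotic tightness

**Proposition 4.4 (No first-order cost).** Fix a problem in which the behavior policy visits, with positive probability, every pair that $\pi$ can reach. Let $\hat v_0$ be unregularized FQE, and let $\sigma^2$ be the asymptotic variance of $\sqrt{KH}(\hat v_0-v_\pi)$. If $\lambda=o(\sqrt K)$, then both limits satisfy
$$\sqrt{KH}\,(\hat v_0-L)\to z\sigma\quad\text{in probability.}$$

All three thresholds above are $o(\sqrt K)$ for a fixed problem. The valid intervals therefore have the same asymptotic width as the interval of Hao et al.

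## 5. Optimality of the Ridge

**Theorem 5.1 (Lower bounds).** Fix $\alpha\in(0,1/4]$.

1. If $\lambda=o(\sqrt H)$ as $H\to\infty$, there are problems with three states, two actions and $K=H^2$ for which $\mathbb P(L^{\rm per}>v_\pi)\to1$.
2. If $\lambda=o(H)$, there are problems with two states, $H$ actions and $K=6H$ for which $\mathbb P(L^{\rm ref}>v_\pi)\to1$.
3. If $0<\lambda<\frac12\log(1/\alpha)$, then $L^{\rm per}$ is not valid for some problem with $H=1$.

In parts 1 and 2 we have $\ell=O(\log H)$, so Theorem 4.1 is sharp up to a factor of $\log^2H$.

The two failures have different causes. In part 1, a few episodes sample one pair repeatedly under a history-dependent stopping rule, and the bootstrap cannot detect their shared error. In part 2, each pair is visited often but in few episodes. Resampling loses some pairs entirely, and reflection turns that loss into optimism.

## 6. Conclusion

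A pessimistic ridge makes episode-bootstrapped tabular FQE valid at every sample size without changing its asymptotic width. The required ridge is $\tilde\Theta(H)$ for the reflected interval, $\tilde\Theta(\sqrt H)$ for the percentile interval, and $\Theta(\log(1/\alpha))$ for the percentile interval in layered MDPs. Practical constants, the logarithms in Theorem 4.1, and general linear features remain open.

## References

- Agresti, A. and Coull, B. Approximate is better than "exact" for interval estimation of binomial proportions. *Amer. Statist.*, 1998.
- Azar, M. G., Munos, R., and Kappen, H. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Bercu, B. and Touati, A. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
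- Chatterjee, S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- Chen, L. H. Y. and Shao, Q.-M. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 2007.
- Duan, Y. and Wang, M. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.
- Efron, B. *The Jackknife, the Bootstrap and Other Resampling Plans*. SIAM, 1982.
- Feller, W. Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.*, 1943.
- Feng, Y., Tang, Z., Zhang, N., and Liu, Q. Non-asymptotic confidence intervals of off-policy evaluation: primal and dual bounds. *ICLR*, 2021.
- Freedman, D. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- Gaffke, N. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*, 2005.
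- Garsia, A. *Martingale Inequalities*. Benjamin, 1973.
- Hanna, J., Stone, P., and Niekum, S. Bootstrapping with models: confidence intervals for off-policy evaluation. *AAAI*, 2017.
- Hao, B., Ji, X., Duan, Y., Lu, H., Szepesvári, C., and Wang, M. Bootstrapping fitted Q-evaluation for off-policy inference. *ICML*, 2021.
- Kostrikov, I. and Nachum, O. Statistical bootstrapping for uncertainty estimation in off-policy evaluation. arXiv:2007.13609, 2020.
- Kveton, B. et al. Garbage in, reward out: bootstrapping exploration in multi-armed bandits. *ICML*, 2019.
- Romano, J. and Wolf, M. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.
- Soloff, J., Barber, R. F., and Willett, R. Bagging provides assumption-free stability. *JMLR*, 2024.
- Su, Z., Banerjee, I., and Klabjan, D. Model-based bootstrap of controlled Markov chains. arXiv:2605.12410, 2026.
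- Thomas, P., Theocharous, G., and Ghavamzadeh, M. High-confidence off-policy evaluation. *AAAI*, 2015a.
- Thomas, P., Theocharous, G., and Ghavamzadeh, M. High confidence policy improvement. *ICML*, 2015b.
- Tiapkin, D. et al. From Dirichlet to Rubin: optimistic exploration in RL without bonuses. *ICML*, 2022.
- Wang, W., Li, Y., Wu, X., and Jing, B. Model-based bootstrap for offline policy evaluation in tabular reinforcement learning. arXiv:2609.20389, 2026.
- Yin, M. and Wang, Y.-X. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*, 2020.
- Zhang, R., Zhang, X., Ni, C., and Wang, M. Off-policy fitted Q-evaluation with differentiable function approximators: Z-estimation and inference theory. *ICML*, 2022.

## A. Proofs of Main Theorems

Throughout the appendix, rewards and value functions are divided by $H$. We write $v=v_\pi/H$ and $F=\hat v_\lambda/H$, and rescale the limits in the same way.

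### A.1 FQE as a killed rollout

Fix a list of episodes and put $m(x)=N(x)+\lambda$. Consider a rollout that starts from $\xi_1$ and follows $\pi$. At $x$ it uses each $e\in\mathcal T(x)$ with probability $1/m(x)$. With the remaining probability $\lambda/m(x)$ it dies and receives $-1$. Its return lies in $[-1,1]$ and has mean $F$.

Write $\mathsf E$ for expectation over the rollout, and $\mu_h(x)$ for the probability that it is alive at $x$ at step $h$. Sums along the rollout stop at death.

Let $u=(u_h(x))$ be a real or vector-valued array with $u_{H+1}=0$. Write $u_h(s)=\sum_a\pi(a|s)u_h(s,a)$ and $u(\xi)=\sum_s\xi_1(s)u_1(s)$. Define
$$
\langle u\rangle=\sum_{h,x}\frac{\mu_h(x)}{m(x)}u_h(x),\qquad \|u\|^2=\langle|u|^2\rangle,\qquad \eta=\langle1\rangle,\qquad\kappa=\lambda\eta .
$$
Thus $\kappa\le1$ is the probability of death. At the entry $(h,x)$, with sums over $e\in\mathcal T(x)$, define
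$$
\nabla u(e)=u_{h+1}(s'_e)-u_h(x),\qquad \mathcal Lu=\lambda u-\sum_e\nabla u(e),
$$
and let
$$\mathcal E(u)^2=\Big\langle\lambda|u|^2+\sum_e|\nabla u(e)|^2\Big\rangle .$$
The equation $\mathcal Lu=f$ says that $u$ is the value function of the rollout for the rewards $f/m$. Hence
$$
u(\xi)=\langle\mathcal Lu\rangle. \tag{1}
$$
Expanding the square and applying Jensen's inequality over the next action gives
$$2u\cdot\mathcal Lu\ge\lambda|u|^2+\sum_e|\nabla u(e)|^2+\mathcal L(|u|^2).$$
By (1), $\langle\mathcal L(|u|^2)\rangle\ge0$. Therefore
$$
\mathcal E(u)^2\le2\langle u\cdot\mathcal Lu\rangle,\qquad\text{and so}\qquad \mathcal E(u)\le2\|\mathcal Lu\|/\sqrt\lambda. \tag{2}
$$

Let $\varepsilon_h(e)=r_e+V^\pi_{h+1}(s'_e)-Q^\pi_h(x_e)$. It lies in $[-1,1]$ and is centered given $x_e$ and the past. Put $S_h(x)=\sum_{e\in\mathcal T(x)}\varepsilon_h(e)$. Since $\mathcal L\hat Q=\sum_er_e-\lambda$, applying (1) to $\hat Q-Q^\pi$ gives
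$$
F-v=\langle S\rangle-d,\qquad d:=\lambda\langle1+Q^\pi\rangle\in[\kappa,2\kappa]. \tag{3}
$$

### A.2 Proof of Theorem 4.1: General MDPs

Let $\varrho=\alpha/(100\sqrt K)$ and $\iota=C_0\ell$, where $C_0$ is a large absolute constant. For a function $\psi$ of an episode and a list $\mathcal B$, write $\Psi(\mathcal B)=\sum_{\tau\in\mathcal B}\psi(\tau)$.

**Lemma A.1.** There are deterministic numbers $\kappa_0>0$ and $d_0\in[\kappa_0,2\kappa_0]$, and a deterministic function $\psi$ with $\mathbb E\psi(\tau_1)=0$ and $|\psi|\le3\sqrt{H\iota}\,\kappa_0/\lambda$, with the following property. For each of $\mathcal B=\mathcal D$ and $\mathcal B=\mathcal D^*$, with probability at least $1-\varrho^2$:

1. if $\lambda\ge C\sqrt H\iota^2$, then $F(\mathcal B)\le v+\Psi(\mathcal B)-c\kappa_0$;
2. if $\lambda\ge CH\iota^2$, then $|F(\mathcal B)-v-\Psi(\mathcal B)+d_0|\le d_0/6$.

*Proof.* Condition on the multiplicities of the $K$ episodes in $\mathcal B$. They sum to $K$, and all are at most $\iota$ except with probability $CKe^{-\iota}$. Reveal the $KH$ transitions of $\mathcal D$ one at a time, and let $w_e\le\iota$ be the multiplicity of $e$. All martingales below refer to this order.

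Each use of Lemma B.1(a) or (b) fails with probability at most $2e^{-\iota}$. We take a union bound over steps, states and pairs, and over the possible values of $N(x)$ whenever a bound involves $N(x)$. For large $C_0$, the total failure probability is at most $\varrho^2$. If a predictable integrand is bounded only on an earlier good event, we set it to zero whenever it violates the bound. This changes nothing on that event.

**Step 1: A reference model.** Put $\bar m(x)=\mathbb EN(x)+\lambda+H\iota^2$ and $\epsilon=\iota/\sqrt\lambda$. Our hypotheses make $\epsilon$ smaller than any prescribed constant.

The count $N(x)$ is a sum of independent terms in $[0,H\iota]$, so Bernstein's inequality gives $|m-\bar m|\le C\iota\sqrt{H\bar m}$. In particular $m\le C\bar m$, and Freedman's inequality then gives $|S_h(x)|\le C\iota\sqrt{\bar m(x)}$. Thus
$$
\zeta:=\max_x\Big|\frac m{\bar m}-1\Big|\le C\min\{1,\iota\sqrt{H/\lambda}\},
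\qquad \Big|\frac m{\bar m}-1\Big|\,|S|\le C\sqrt H\iota^2. \tag{4}
$$

The *reference chain* follows $\pi$ in the true MDP and dies at $x$ with probability $\theta(x)=\lambda/\bar m(x)$. Let $\kappa_0$ be its probability of death when started from $\xi_1$. Let $G_{t,h}(x,y)$ be its probability of being alive at $y$ at step $h$, when started from $x$ at step $t$. Then
$$\sum_{h,y}G_{t,h}(x,y)/\bar m(y)\le1/\lambda .$$

The *reference value* of a reward array $f$ is the solution of $Y=f+(1-\theta)PY$, where $(PY)_t(x)=\mathbb E[Y_{t+1}(s')\mid x]$. Put $\delta Y(e)=Y_{t+1}(s_e')-(PY)_t(x_e)$. Direct substitution gives
$$
\mathcal LY=mf+\lambda(1-m/\bar m)PY-\sum_{e\in\mathcal T(x)}\delta Y(e). \tag{5}
$$

Let $U$ be the reference value of the random array $S/\bar m$, treated as fixed when $P$ is applied. Each entry
$$U_t(x)=\sum_{h\ge t}\sum_yG_{t,h}(x,y)S_h(y)/\bar m(y)$$
is a martingale with increments at most $\iota/\lambda$. By Cauchy–Schwarz over $h$, its predictable variation is at most
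$$
\frac{C\iota}{\lambda}\sum_{h,y}G_{t,h}(x,y)\,\mathbb E[\varepsilon_h^2\mid y]\le\frac{C\iota}\lambda .
$$
The last step holds because the sum is at most the variance of a true return. Hence $|U|\le C\epsilon$.

Write $T=\sum_{e\in\mathcal T(x)}\delta U(e)$. Equations (1), (4) and (5) give
$$
|U(\xi)-\langle S\rangle|\le C\sqrt H\iota^2\eta+C\epsilon\kappa+\langle|T|\rangle. \tag{6}
$$

**Step 2: The quadratic term.** Fix $x$ and $t<h$. For vectors indexed by $y\in\mathcal X$, use the inner product $(a,a')_*=\sum_ya(y)a'(y)/\bar m(y)$, with norm $|\cdot|_*$. Define
$$
\gamma(s)=G_{t+1,h}(s,\cdot)-\mathbb E[G_{t+1,h}(s',\cdot)\mid x],\qquad
\Gamma=\sum_{e\in\mathcal T(x)}\gamma(s'_e),
$$
$$
\rho_{t,h}(x)=\mathbb E[|\gamma(s')|_*^2\mid x],\qquad A^2=N(x)\rho_{t,h}(x)+1/H .
$$
Then $T_t(x)$ is the sum of $(\Gamma,S_h)_*$ over $h>t$. Since $\gamma(s)$ is a difference of subprobability vectors, $|\gamma(s)|_*^2\le2/(H\iota^2)$.

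We first record three estimates. In them, sums over $e$ run over the transitions of $\mathcal D$ out of $x$, and maxima run over the times of the revealing process.

- For fixed $s$, the martingale $(\gamma(s),S_h)_*$ has increments at most $|\gamma(s)|_*$ and predictable variation at most $C\iota|\gamma(s)|_*^2$. So $\max|(\gamma(s),S_h)_*|\le C\iota|\gamma(s)|_*$.
- The terms of $\sum_ew_e^2|\gamma(s_e')|_*^2$ lie in $[0,2/H]$, and their conditional means sum to at most $\iota A^2$. So this sum is at most $C\iota A^2$.
- Apply Lemma B.1(b) to each coordinate $\Gamma(y)$, at each time, over a dyadic grid of variation levels starting at $1/|\mathcal X|$. This bounds $\max\Gamma(y)^2$ by $C\iota$ times the sum of its quadratic variation, its predictable variation and $1/|\mathcal X|$. With the previous estimate, $\sum_y\max\Gamma(y)^2/\bar m(y)\le C\iota^2A^2$.

Summation by parts splits $(\Gamma,S_h)_*$ into three terms.

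- The first pairs the increments of $\Gamma$ with the past values of $S_h$. It is a martingale with increments at most $C\iota/\sqrt H$ and predictable variation at most $C\iota^3A^2$.
- The second pairs the increments of $S_h$ with the past values of $\Gamma$. It is a martingale with increments at most $C\iota A$ and predictable variation at most $C\iota^3A^2$.
- The third pairs simultaneous increments. Its absolute value is at most $\sum_ew_e^2|\gamma(s_e')|_*/\sqrt{\bar m(x)}\le C\iota A$, by Cauchy–Schwarz.

Freedman's inequality now gives $|(\Gamma,S_h)_*|\le C\iota^2A$. Put $\rho_t=\sum_{h>t}\rho_{t,h}$. Cauchy–Schwarz over $h$ yields
$$
|T|\le C\sqrt H\iota^2(1+m\rho). \tag{7}
$$

**Step 3: Comparing the rollout with the reference chain.** Let $f\ge0$ be deterministic, with reference value $Y\le2$. We claim that
$$
|Y(\xi)-\langle mf\rangle|\le C\epsilon\langle mf\rangle+C(\epsilon+\zeta)\kappa. \tag{8}
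$$
Let $\nu=N(x)\operatorname{Var}(Y_{t+1}(s')\mid x)$, and let sums run over $\mathcal T(x)$. By Freedman's inequality, both $|\sum\delta Y|$ and $|\sum(\delta Y)^2-\nu|$ are at most $C(\iota\sqrt\nu+\iota^2)$.

The difference $\nabla Y(e)-\delta Y(e)$ does not depend on $e$ and is at most $2$ in absolute value. So $\sum(\delta Y)^2\le\sum(\nabla Y)^2+4|\sum\delta Y|$. Combining these bounds gives $\nu\le2\sum(\nabla Y)^2+C\iota^2$.

Hence $Z:=\langle|\sum\delta Y|\rangle$ satisfies
$$Z\le C\epsilon\sqrt\kappa\,\mathcal E(Y)+C\epsilon^2\kappa .$$
By (2) and (5), $\mathcal E(Y)^2\le C(\langle mf\rangle+\kappa+Z)$. For small $\epsilon$ this gives $Z\le C\epsilon(\langle mf\rangle+\kappa)$. Now (8) follows from (1) and (5).

We apply (8) twice. First take $f=\theta(1+Q^\pi)$, and define $d_0=Y(\xi)\in[\kappa_0,2\kappa_0]$. Since $|\langle mf\rangle-d|\le\zeta d$, we get
$$
|d_0-d|\le C(\epsilon+\zeta)d,\qquad\text{and in particular}\qquad\kappa_0\le C\kappa. \tag{9}
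$$

Next take $f=\lambda\rho$. From any starting point, consider the Doob martingale of the event that the reference chain is alive at $y$ at step $h$. Its total variance is at most the probability of that event. Its conditional variance at $(t,x)$ is at least $(1-\theta(x))$ times the second moment of the $y$-coordinate of $\gamma(s')$.

Multiply by $\lambda/\bar m(y)$ and sum over $(h,y)$. This shows that the reference value of $\lambda(1-\theta)\rho$ is at most the probability of death. The same holds for $\lambda\theta\rho$, because $\rho\le1/\lambda$. Thus $Y\le2$ and $Y(\xi)\le2\kappa_0$. By (8) and (9), $\langle m\rho\rangle\le C\eta$.

**Step 4: Conclusion.** Combining the last bound with (3), (6) and (7) gives
$$
|F-v-U(\xi)+d|\le C\big(\sqrt H\iota^2/\lambda+\epsilon\big)\kappa .
$$
Under the first hypothesis, the right side is at most $d/2$, and $d/2\ge c\kappa_0$ by (9). Under the second, $\zeta$ is also small. Then the right side and $|d-d_0|$ are each at most $d_0/12$.

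Finally, $U(\xi)$ is a sum over the episodes of $\mathcal B$. Each episode contributes a martingale with $H$ increments, each at most $\kappa_0/\lambda$ in absolute value. Define $\psi$ by stopping this martingale when its absolute value first exceeds $\sqrt{2H\iota}\,\kappa_0/\lambda$. Then $\psi$ is centered and bounded as claimed. By Azuma's inequality, $U(\xi)=\Psi(\mathcal B)$ except with probability $2Ke^{-\iota}$. ∎

*Proof of Theorem 4.1.* Let $b=3\sqrt{H\iota}\,\kappa_0/\lambda$, and define $\hat\sigma$ as in Lemma B.3, so that $\hat\sigma\le b\sqrt K$. Put $z_\pm=z\pm1/(10\sqrt K)$. Since $z>0.67$ and $-(\log\bar\Phi)'(y)\ge y$,
$$
\bar\Phi(z_-)\ge\alpha+2\varrho,\qquad\bar\Phi(z_+)\le\alpha-2\varrho .
$$
By Markov's inequality, there is an event of probability at least $1-2\varrho$ on which the conclusion of Lemma A.1 holds for $\mathcal D$, and holds for $\mathcal D^*$ with $\mathbb P^*$-probability at least $1-\varrho$.

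Apply Lemma B.2 to the $K$ bootstrap draws, with zero remainder. For either sign,
$$
\mathbb P^*\big(\pm(\Psi(\mathcal D^*)-\Psi(\mathcal D))\ge z_-\hat\sigma-Cz^2b\big)\ge\alpha+2\varrho .
$$
For $L^{\rm per}$, combine the minus sign with part 1 of Lemma A.1. For $L^{\rm ref}$, combine the plus sign with part 2, which gives
$$\mathsf q_{1-\alpha}\ge v+\Psi(\mathcal D)+z_-\hat\sigma-Cz^2b-\tfrac76d_0,\qquad F(\mathcal D)\le v+\Psi(\mathcal D)-\tfrac56d_0 .$$
Since $(z_+-z_-)\hat\sigma\le b$, in both cases we obtain on the above event
$$
L\le v+\Psi(\mathcal D)-z_+\hat\sigma+Cz^2b-c\kappa_0 .
$$
By Lemma B.3, $\Psi(\mathcal D)-z_+\hat\sigma\le Cz^2b$ except with probability $\alpha-2\varrho$. Finally, $z^2\le2\log(1/\alpha)\le\iota$, so $Cz^2b\le c\kappa_0$ once the constant in the theorem is large enough. Hence $\mathbb P(L>v)\le\alpha$. ∎

### A.3 Proof of Theorem 4.2: Layered MDPs

For a function $Z$ of a list $\mathcal B$, let $D_iZ=Z(\mathcal B)-Z(\mathcal B\setminus i)$, where $\mathcal B\setminus i$ omits the $i$th entry.

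**Lemma A.2.** In a layered MDP with $\lambda\ge64$, every list of episodes satisfies
$$
|D_iF|\le2\eta,\qquad|D_i\eta|\le\frac\eta\lambda,\qquad\sum_i(D_i\eta)^2\le\frac{2\eta^2}\lambda,
$$
$$
\sum_{j:\,j\ne i}(D_iD_jF)^2\le\frac{81\eta^2}\lambda,\qquad\sum_{i\ne j}(D_iD_jF)^2\le256\eta^2 .
$$

*Proof.* Each episode has at most one transition out of each pair. Let $\mathcal L_iu=-\nabla u(e)$ if episode $i$ has a transition $e$ out of $x$, and $\mathcal L_iu=0$ otherwise.

Suppose a family $w=(w^j)$ solves $(\mathcal L-\mathcal L_j)w^j=f^j$. View $w$ and $f$ as vector-valued arrays. By (2), $\|(\mathcal L_jw^j)_j\|\le\mathcal E(w)\le\|\mathcal Lw\|/4$. So $\|\mathcal Lw\|\le\frac43\|f\|$, and (1) gives
$$
|w(\xi)|\le\tfrac43\sqrt\eta\,\|f\|. \tag{10}
$$

**First differences.** The arrays $u^i=D_i\hat Q$ solve $(\mathcal L-\mathcal L_i)u^i=f^i$. Here $f^i=r_e+\nabla\hat Q(e)$ if episode $i$ has a transition $e$ out of $x$, and $f^i=0$ otherwise. These numbers are increments of the Doob martingale of the rollout's return. So $\beta_h^2:=|f_h(x_h)|^2/m(x_h)$ satisfies
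$$
\mathsf E\Big[\sum_{t\ge h}\beta_t^2\Bigm|\mathcal G_h\Big]\le1, \tag{11}
$$
where $\mathcal G_h$ is the history of the rollout up to $x_h$. In particular $\|f\|\le1$. The rollout may be started from any step and pair, so (10) gives
$$
\sup_{h,x}|u_h(x)|\le\frac4{3\sqrt\lambda}. \tag{12}
$$

Moreover, $\mathcal Lu^i$ is $f^i$ with $\hat Q$ replaced by $\hat Q(\mathcal B\setminus i)$, so $|\mathcal Lu^i|\le2$. By (1) and (2), $|D_iF|\le2\eta$ and $\mathcal E(u^i)\le4\sqrt{\eta/\lambda}$.

Now repeat the argument with the return replaced by the indicator of death. This indicator lies in $[0,1]$ and has variance at most $\kappa$. We obtain $|D_i\kappa|\le\eta$ and $\sum_i(D_i\kappa)^2\le\frac{16}9\eta\kappa$, which give the two bounds on $\eta$.

**One row of second differences.** For $i\neq j$, the arrays $u^{ij}=D_iD_j\hat Q$ solve
$$
(\mathcal L-\mathcal L_i-\mathcal L_j)u^{ij}=-\mathcal L_ju^i-\mathcal L_iu^j. \tag{13}
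$$
Fix $i$ and rewrite this as $(\mathcal L-\mathcal L_j)u^{ij}=-\mathcal L_ju^i-\mathcal L_i(u^j-u^{ij})$. The arrays $u^j-u^{ij}$ are the first differences for $\mathcal B\setminus i$, so they obey (12). As a family in $j$, the right side therefore has norm at most
$$\mathcal E(u^i)+\tfrac83\sqrt{\eta/\lambda}\le\tfrac{20}3\sqrt{\eta/\lambda}.$$
The row bound follows from (10).

**All second differences.** Let $A=\sum_h\beta_h/\sqrt{m(x_h)}$ and $Y_h=\max_{t\le h}\mathsf E[A\mid\mathcal G_t]$, with $Y_0=0$. We use a duality argument in the style of Garsia (1973). By (11) and Doob's inequality,
$$
\mathsf E\sum_hY_h^2\beta_h^2=\mathsf E\sum_h(Y_h^2-Y_{h-1}^2)\sum_{t\ge h}\beta_t^2\le\mathsf EY_H^2\le4\,\mathsf EA^2 .
$$
Hence
$$\mathsf EA^2\le\mathsf E\sum_h\frac{Y_h\beta_h}{\sqrt{m(x_h)}}\le2\sqrt{\eta\,\mathsf EA^2},\qquad\text{so}\qquad\mathsf EA^2\le4\eta .$$

The array $u'=\mathcal L^{-1}f$ satisfies $|u'_h(x_h)|\le\mathsf E[A\mid\mathcal G_h]$. So (2) gives $\mathcal E(u')^2\le2\,\mathsf EA^2\le8\eta$. Also $\mathcal L(u-u')=(\mathcal L_iu^i)_i$, so $\mathcal E(u-u')\le\mathcal E(u)/4$. Together these give $\mathcal E(u)\le4\sqrt\eta$.

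For $w=(u^{ij})_{i\ne j}$, equations (13) and (2) now give
$$\|\mathcal Lw\|\le2\mathcal E(u)+2\mathcal E(w)\le8\sqrt\eta+\|\mathcal Lw\|/2 .$$
Thus $|w(\xi)|\le\sqrt\eta\,\|\mathcal Lw\|\le16\eta$. ∎

*Proof of Theorem 4.2.* Let $p=p_0z^2$, where $p_0\ge40$ is an absolute constant fixed in Step 3. We may assume $\lambda\ge\max(64,p)$. If $K=1$, the rollout dies at its first step with probability at least $1/2$, so $L^{\rm per}\le0\le v$. Assume from now on that $K\ge2$.

**Step 1: Linearization under Poisson weights.** Let $\mathcal D^W$ contain $W_k$ copies of $\tau_k$, where the $W_k$ are independent Poisson$(1)$ variables. Put $\bar F=\mathbb EF(\mathcal D^W)$ and $b=\mathbb E\eta(\mathcal D^W)$.

In a layered MDP, $\mu_h(x)/m(x)$ is determined by the weights and by the episodes up to their $h$th actions. For $x$ in layer $h$, the sum $S_h(x)$ is centered given this information. So (3) yields
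$$
\bar F\le v-\lambda b. \tag{14}
$$

Let $\Delta_k$ denote the change caused by adding one copy of $\tau_k$. For a Poisson$(1)$ variable $W$,
$$\mathbb E[W\mathbf 1\{W>j\}]=\mathbb P(W\ge j)\le3\,\mathbb P(W=j).$$
By telescoping and Cauchy–Schwarz, $\mathbb E(f(W)-f(0))^2\le3\,\mathbb E(f(W+1)-f(W))^2$. Apply the Efron–Stein inequality to the pairs $(\tau_k,W_k)$, and use $\mathbb E[Wf(W)]=\mathbb Ef(W+1)$. For a function $Z$ of $\mathcal D^W$, this gives
$$
\operatorname{Var}Z\le3\sum_k\mathbb E(\Delta_kZ)^2=3\,\mathbb E\sum_i(D_iZ)^2. \tag{15}
$$
With Lemma A.2, it follows that $\mathbb E\eta^2\le2b^2$.

Define $\psi(\tau)=\mathbb E[\Delta_1F\mid\tau_1=\tau]$. Lemma A.2 bounds $|\Delta_1F|$ by $2^{W_1+2}$ times the value of $\eta$ with $W_1$ set to zero. That value is independent of $(\tau_1,W_1)$ and has mean at most $b/\mathbb P(W_1=0)$. Hence $|\psi|\le Cb$.

For any list $\mathcal B$, put
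$$
R=F-\bar F-\Psi(\mathcal B)+K\,\mathbb E\psi,\qquad V=\sum_i(D_iR)^2 .
$$
On $\mathcal D^W$ we have $\mathbb ER=0$. Applying the inequality in (15) conditionally on $\tau_k$ gives
$$
\mathbb EV=\sum_k\mathbb E\operatorname{Var}(\Delta_kF\mid\tau_k)\le3\sum_{k,l}\mathbb E(\Delta_k\Delta_lF)^2=3\,\mathbb E\sum_{i\ne j}(D_iD_jF)^2\le Cb^2 .
$$
A further use of (15) gives $\mathbb ER^2\le Cb^2$.

**Step 2: A stable envelope.** Define
$$J=(R^2+pV+p^2\eta^2+p^2b^2)^{1/2}.$$
By Step 1, $\mathbb EJ(\mathcal D^W)\le Cpb$. For every list, $|D_iR|\le C(\eta+b)\le CJ/p$.

The envelope $J$ is the Euclidean norm of the vector $(R,\sqrt p\,(D_jR)_j,p\eta,pb)$. Deleting entry $i$ removes one coordinate, which changes the norm by at most $p(D_iR)^2/J\le C|D_iR|$. It also perturbs the remaining coordinates. Therefore
$$
|D_iJ|\le C|D_iR|+\sqrt p\Big(\sum_{j:\,j\ne i}(D_iD_jF)^2\Big)^{1/2}+p|D_i\eta| .
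$$
Since $\lambda\ge p$, Lemma A.2 gives
$$
|D_iJ|\le CJ/p,\qquad\sum_i(D_iJ)^2\le CJ^2/p. \tag{16}
$$

**Step 3: Passing to Efron's bootstrap.** Let $B=\mathbb E^*J(\mathcal D^*)$. By (16) and Lemma B.4, the $L^p(\mathbb P^*)$ norm of $J(\mathcal D^*)$ is at most $CB$.

Let $J_n$ be the unconditional mean of $J$ on a resample of size $n$. Deleting a uniformly chosen entry and using (16) gives $|J_n-J_{n-1}|\le CJ_n/\sqrt n$. So $J_K\le CJ_n$ for $K\le n\le K+\sqrt K$. The list $\mathcal D^W$ is a resample of Poisson$(K)$ size, and that size lies in this range with probability at least $c$. Hence $\mathbb EB=J_K\le Cpb$.

Let $I_k$ indicate that episode $k$ is not drawn, and put $B_k=\mathbb E^*[J\mid I_k=1]$. This does not depend on $\tau_k$. To compare $B_k$ with $B$, replace each of the $W_k^*$ drawn copies of $\tau_k$ by a uniform draw from the other episodes. By (16), each replacement changes $\log J$ by at most $C/p$. Cauchy–Schwarz then gives
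$$
|B-B_k|\le\mathbb E^*\big[J\,(e^{CW_k^*/p}-1)\big]\le CB/p .
$$

Also $B_k-B=\operatorname{Cov}^*(J,I_k)/\mathbb P^*(I_k=1)$, and $\mathbb P^*(I_k=1)\ge1/4$. The $I_k$ are exchangeable and nonpositively correlated, so their covariance matrix has operator norm at most $1$. With Efron–Stein and (16),
$$
\sum_k(B-B_k)^2\le16\operatorname{Var}^*J\le CB^2/p .
$$
Lemma B.4 now gives $\|B\|_p\le Cpb$. None of the constants so far depends on $p_0$. We fix $p_0$ large enough for both uses of Lemma B.4.

**Step 4: Calibration.** Write $\Psi_0=\Psi(\mathcal D)-K\mathbb E\psi$, so that
$$F(\mathcal D^*)=\bar F+\Psi_0+\big(\Psi(\mathcal D^*)-\Psi(\mathcal D)\big)+R(\mathcal D^*).$$
Both $|R|$ and $\sqrt V$ are at most $J$, and $|\psi|\le CB/p$. So, given $\mathcal D$, Lemma B.2 applies with scale $CB/p$ to the negatives of the last two terms. It gives
$$
L^{\rm per}\le\bar F+\Psi_0-z\hat\sigma+CB .
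$$
Apply Lemma B.3 to $\Psi_0$ with remainder $CB$ and scale $Cb$. With probability at least $1-\alpha$, we obtain $L^{\rm per}\le\bar F+Cpb$. By (14), this is at most $v$ when $\lambda\ge Cp$. Since $z^2\le2\log(1/\alpha)$, the theorem follows. ∎

### A.4 Proofs of Corollary 4.3 and Proposition 4.4

For the corollary, add the conclusions of Lemma A.1 for the two estimates, enlarging $C_0$ to cover both failure events. In the layered case, Lemma A.2 holds for $F_1+F_2$ and $\eta_1+\eta_2$ by the triangle inequality, and (14) is additive. The remaining arguments are unchanged.

For the proposition, with probability tending to one, every pair reachable by $\pi$ has a count of order $K$ in both $\mathcal D$ and $\mathcal D^*$. The rollout visits only such pairs. Coupling it with the unregularized rollout shows that the ridge changes $F$ by at most $2\kappa=O(\lambda/K)=o(K^{-1/2})$.

Near the population point, unregularized FQE is a smooth function of averages of bounded episode statistics. By the bootstrap delta method, as in Hao et al. (2021), the conditional law of $\sqrt{KH}(\hat v_0(\mathcal D^*)-\hat v_0(\mathcal D))$ converges in probability to $\mathcal N(0,\sigma^2)$. Its quantiles converge as well, which proves the claim for both limits. ∎

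### A.5 Proof of Theorem 5.1: Lower bounds

**Part 1.** The states are $s_0,s_+,s_-$, and the actions are *go* and *reset*. Go moves from $s_0$ to $s_+$ or $s_-$ with equal probability, and keeps $s_\pm$ fixed. Reset leads to $s_0$. The reward is maximal at $s_+$ and zero elsewhere. The target starts at $s_0$ and always plays go, so $v=(H-1)/(2H)$.

Choose $j$ with $\lambda+1=o(j)$ and $j=o(\sqrt H)$. With probability $j/K$, a logged episode is a *probe*. It starts at $s_0$ and alternates go and reset until $s_+$ has appeared once more than $s_-$. After that it only resets. Every other episode starts at $s_+$ or $s_-$, chosen uniformly, and plays go.

A simple random walk fails to reach $+1$ within $\lfloor H/2\rfloor$ steps with probability $O(H^{-1/2})$. So, with probability tending to one:

- all probes finish;
- $\mathcal D^*$ contains between $j/2$ and $2j$ probes;
- both pairs $(s_\pm,\text{go})$ have count at least $KH/4$ in $\mathcal D^*$.

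Let $N_\pm$ count the moves from $s_0$ to $s_\pm$ in $\mathcal D^*$. Then $N_+-N_-\ge j/2$ and $N_++N_-\le2jH$. Death after the first step has probability at most $4\lambda/K$. Hence, with $K=H^2$,
$$
F(\mathcal D^*)-v\ge\frac{v(N_+-N_-)-\lambda(1+v)}{N_++N_-+\lambda}-\frac{8\lambda}K\ge\frac cH .
$$
This event has unconditional probability tending to one, so its conditional probability given $\mathcal D$ tends to one in probability. Thus $\mathbb P(L^{\rm per}>v)\to1$.

**Part 2.** The states are $s_0$ and $s_1$, and all rewards are zero, so $v=0$ and $F=-\kappa$. Each of the $H$ actions leads from $s_0$ to $s_1$. At $s_1$, one action stays and the others return to $s_0$. The target starts at $s_0$, picks an action uniformly, and then stays at $s_1$.

With probability $1/2$, a logged episode starts at $s_1$ and stays there. Otherwise it starts at $s_0$, picks one action uniformly, and alternates that action with a return to $s_0$.

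Every action that appears at $s_0$ has count at least $H/2$. Since $\lambda=o(H)$, $\kappa$ equals the fraction of actions absent at $s_0$, up to $o_{\mathbb P}(1)$. With $K=6H$, this fraction tends in probability to $e^{-3}$ in $\mathcal D$. The resample contains $(1-e^{-1}+o_{\mathbb P}(1))K$ distinct indices, so in $\mathcal D^*$ the fraction tends to $e^{-3(1-1/e)}$. Therefore, in probability,
$$
L^{\rm ref}\to e^{-3(1-1/e)}-2e^{-3}>0.05>v .
$$

**Part 3.** Take one pair with Bernoulli$(1-2\lambda/K)$ rewards. As $K\to\infty$, all rewards equal one with probability tending to $e^{-2\lambda}>\alpha$. On that event, $L^{\rm per}=1-2\lambda/(K+\lambda)>v$. ∎

## B. Supporting Results

Below, $X_1,\dots,X_n$ are independent. For a function $Z$ of these variables, $Z_i$ denotes a function that does not depend on $X_i$. We write $\|\cdot\|_p$ for the $L^p$ norm.

**Lemma B.1 (Known inequalities).**

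(a) *Freedman (1975).* Let $M$ be a martingale started at zero, with increments bounded by $b$. The probability that its predictable variation is at most $V$ and $\max_n|M_n|>\sqrt{2Vt}+bt$ is at most $2e^{-t}$. For independent summands with total variance $V$, this is Bernstein's inequality, and it gives $\|M_n\|_p\le C(\sqrt{pV}+pb)$.

(b) *Bercu & Touati (2008).* Let $M$ be a square-integrable martingale started at zero. The probability that its quadratic and predictable variations at time $n$ sum to at most $V$ and $|M_n|\ge\sqrt{2Vt}$ is at most $2e^{-t}$.

(c) *Efron–Stein and modified log-Sobolev inequalities (Boucheron et al., 2013, Theorems 3.1 and 6.6).* We have $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$. With $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$ and $\phi(y)=e^y-y-1$,
$$\operatorname{Ent}(e^{tZ})\le\sum_i\mathbb E\big[e^{tZ}\phi(-t(Z-Z_i))\big].$$

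In (d) and (e), let $\Psi=\sum_i\psi_i(X_i)$ have variance one, with centered summands bounded by $b$.

(d) *Cramér's estimate (Feller, 1943).* For $1/4\le y\le c/b$,
$$\big|\log\big(\mathbb P(\Psi>y)/\bar\Phi(y)\big)\big|\le Cy^3b .$$

(e) *Chen & Shao (2007, Theorem 2.1), with Cauchy–Schwarz.*
$$\sup_y|\mathbb P(\Psi+R\le y)-\Phi(y)|\le6.1\,b+\|R\|_2+\Big(\sum_i\mathbb E(R-R_i)^2\Big)^{1/2}.$$

**Lemma B.2 (Quantile comparison).** Let $z\ge1/2$ and $p=p_0z^2$, with $p_0\ge40$. Let $\Psi=\sum_i\psi_i(X_i)$ have variance $\varsigma^2$, with centered summands bounded by $b$. Suppose that $R$ and $(\sum_i(R-R_i)^2)^{1/2}$ both have $L^p$ norm at most $pb$. Then, with $C$ depending only on $p_0$,
$$
\mathbb P(\Psi+R>z\varsigma+Cpb)\le\bar\Phi(z)\le\mathbb P(\Psi+R\ge z\varsigma-Cpb).
$$

*Proof.* Note that $e^{1-p}\le\bar\Phi(z)/5$. Let $A$ be a large constant, and let $c_1$ be small in terms of $A$.

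If $zb\ge c_1\varsigma$, then $z\varsigma\le Cpb$, and Bernstein's inequality gives $\|\Psi+R\|_p\le Cpb$. Both claims follow from Markov's inequality.

Otherwise, rescale so that $\varsigma=1$. Put $\omega=z^3b$ and $a=Az^2b\le z/2$. By Lemma B.1(d) and $-(\log\bar\Phi)'(y)\ge y$,
$$
\mathbb P(\Psi>z+a)\le e^{-A\omega/4}\bar\Phi(z),\qquad\mathbb P(\Psi>z-a)\ge e^{A\omega/4}\bar\Phi(z). \tag{17}
$$
If $A\omega\ge1$, both claims follow from (17), because $\mathbb P(|R|>3pb)\le e^{-p}\le\bar\Phi(z)/5$.

Suppose then that $A\omega<1$, so that $a<1/z$. By (17), it suffices to show, for $y=z\pm a$ and with $C$ independent of $A$, that
$$
\mathbb P(|\Psi-y|\le|R|)\le C\omega\bar\Phi(z). \tag{18}
$$
For $A\ge3p_0$, Markov's inequality gives
$$\mathbb P(|R|>1/z)\le(p_0\omega)^p\le p_0\omega e^{1-p}\le C\omega\bar\Phi(z).$$
On the rest of the event in (18), we have $\Psi\ge z-2/z$.

Let $\Lambda(t)=\log\mathbb Ee^{t\Psi}$, which equals $t^2/2+O(t^3b)$ for $0\le t\le2z$. Define $d\tilde{\mathbb P}=e^{z\Psi-\Lambda(z)}d\mathbb P$. When $\Psi\ge z-2/z$,
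$$d\mathbb P/d\tilde{\mathbb P}\le Ce^{-z^2/2}\le Cz\bar\Phi(z).$$

Under $\tilde{\mathbb P}$, the $X_i$ remain independent and the variance of $\Psi$ lies in $[c,C]$. With $r=p/(p-2)$,
$$\|d\tilde{\mathbb P}/d\mathbb P\|_r=\exp\big((r-1)z^2/2+O(\omega)\big)\le C .$$
By Hölder's inequality, both quantities in the hypothesis therefore have $L^2(\tilde{\mathbb P})$ norm at most $Cpb$.

Center and rescale $\Psi$ under $\tilde{\mathbb P}$, apply Lemma B.1(e) with the remainders $|R|$ and $-|R|$, and subtract. This gives $\tilde{\mathbb P}(|\Psi-y|\le|R|)\le Cpb$. Since $zpb=p_0\omega$, (18) follows. ∎

**Lemma B.3 (Studentization).** In Lemma B.2, suppose the $X_i$ are i.i.d. and $\psi_i=\psi$. Let $\bar\psi$ be the sample mean and $\hat\sigma^2=\sum_i(\psi(X_i)-\bar\psi)^2$. Then
$$\mathbb P(\Psi+R>z\hat\sigma+Cpb)\le\bar\Phi(z).$$

*Proof.* It suffices to check that $z(\varsigma-\hat\sigma)$ is an admissible remainder in Lemma B.2, at scale $Cb$.

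Let $\hat\sigma_i$ be computed without $X_i$. Then $0\le\hat\sigma^2-\hat\sigma_i^2\le2(\psi(X_i)-\bar\psi)^2$, which gives $\sum_i(\hat\sigma-\hat\sigma_i)^2\le16b^2$.

Next, let $Y=\sum_i\psi(X_i)^2-\varsigma^2$. Then
$$|\hat\sigma-\varsigma|\le|\Psi|/\sqrt n+\min\{|Y|/\varsigma,\sqrt{|Y|}\}.$$
Hoeffding's inequality gives $\|\Psi\|_p\le C\sqrt{pn}\,b$, and Bernstein's gives $\|Y\|_p\le C(\sqrt p\,b\varsigma+pb^2)$. Use the first entry of the minimum if $\varsigma\ge\sqrt p\,b$, and the second otherwise. In both cases $\|\hat\sigma-\varsigma\|_p\le C\sqrt p\,b$. Since $z\le\sqrt p$, the remainder is admissible. ∎

**Lemma B.4 (Reverse Hölder inequality).** Let $Z>0$ be bounded, with $|Z-Z_i|\le AZ/p$ and $\sum_i(Z-Z_i)^2\le AZ^2/p$, where $p\ge2A\ge2$. Then $\|Z\|_p\le C_A\,\mathbb EZ$.

*Proof.* The first hypothesis gives $|\log(Z/Z_i)|\le2|Z-Z_i|/Z$. Applying Lemma B.1(c) to $\log Z$ yields $\operatorname{Ent}(Z^t)\le C_At^2\,\mathbb EZ^t/p$ for $1\le t\le p$. Hence
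$$\frac d{dt}\log\|Z\|_t=\frac{\operatorname{Ent}(Z^t)}{t^2\,\mathbb EZ^t}\le\frac{C_A}p .$$
Integrating over $[1,p]$ proves the claim. ∎
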